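# Stable Minimal Reassignment for Ordinal Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic dominance-based rough sets were introduced because one mistaken object can spoil the classical approximations. We ask how small the influence of one object can be made when a training set is relabelled to satisfy monotonicity constraints. A randomized method must reassign, in expectation, at most $1+\varepsilon$ times the minimal number of objects, where $0<\varepsilon\le1$. Its sensitivity is the largest expected number of new class indices affected by one modification of the data, chosen independently of the method's random choices.

For two classes, the optimal sensitivity to a changed class index is exactly $(1+\varepsilon)^2/(4\varepsilon)$. For $K$ classes and any dominance relation, we obtain sensitivity $O(\varepsilon^{-2}\log K)$ to the insertion or deletion of an object, whatever the size of the training set. For general constraints closed under minimum and maximum, the best size-independent bound is $\Theta(K/\varepsilon)$ when $K\ge4$ and $\varepsilon\le1/16$. On at most $N$ objects, all such constraints admit sensitivity $O(\varepsilon^{-2}\log N)$ for every $K$, and the dependence on $N$ cannot be improved below $\sqrt{\log N}$.

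**Keywords:** Dominance-based Rough Set Approach, Ordinal Classification, Monotonicity Constraints, Isotonic Regression, Minimal Reassignment, Sensitivity.

## 1 Introduction

We consider a training set $U$ in which object $i$ has a description $x_i$ and a class index $y_i\in Y=\{1,\dots,K\}$. Descriptions are compared by a *dominance* relation $\succeq$, which may be any pre-order. The *dominance principle* requires $y_i\ge y_j$ whenever $x_i\succeq x_j$. Real data violate it. The *minimal reassignment problem* asks for new class indices $d_i$ that obey the principle and differ from the $y_i$ for as few objects as possible [2, 10, 15].

In the Dominance-based Rough Set Approach (DRSA) [7], one highly evaluated object with a wrong class index can empty the lower approximations of the upward unions. The variable consistency model [8] and the stochastic model of Kotłowski, Dembczyński, Greco and Słowiński [10] were designed to remedy this. The latter thresholds an isotonic regression, and for two classes it solves the minimal reassignment problem. It does not, however, limit the influence of an individual object. If $n$ identical objects are divided almost evenly between two classes, one changed class index reverses all $n$ decisions. Every exact method and every deterministic method with a bounded approximation ratio fails on such a family of examples.

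In this paper we show that randomization and a small loss of optimality remove the difficulty. We allow $1+\varepsilon$ times the minimal number of reassignments in expectation, and obtain the following results.

- For two classes, stochastic DRSA with a suitably randomized threshold has exactly the smallest possible worst-case sensitivity to a changed class index (Theorem 2).
- For $K$ classes, inserting or deleting an object need affect only $O(\varepsilon^{-2}\log K)$ other objects in expectation. The bound does not depend on the number of objects or attributes (Theorem 4).
- For any constraints closed under minimum and maximum, sensitivity $O(K/\varepsilon)$ is attainable (Theorem 5). On at most $N$ objects, so is $O(\varepsilon^{-2}\log N)$ (Theorem 6).
- Some such constraints force sensitivity $\Omega(\varepsilon^{-1}\min\{K,\sqrt{\log(\varepsilon N)}\})$, provided $K\ge4$, $\varepsilon\le1/16$ and $\varepsilon N\ge4$ (Theorem 7).

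Thus, for fixed small $\varepsilon$, dominance constraints are exponentially more stable in $K$ than general constraints of this kind.

The sensitivity of algorithms was introduced by Varma and Yoshida [19]. The objects that we reassign form a vertex cover of a graph of conflicts. For vertex cover in general graphs, Kumabe and Yoshida [12] obtain a 2-approximation with constant Lipschitz constant, while approximation close to 1 requires polynomial sensitivity [4]. For the longest increasing subsequence, which corresponds to one attribute, they obtain average sensitivity $O(\varepsilon^{-1}\log^3 n)$, with approximation measured on the retained objects [11]. Liu et al. [13] stabilize minimum cuts by regularization and rounding. Local filters for monotone and Lipschitz functions [9, 17] bound the number of inputs read for each output, whereas we bound the number of outputs affected by each input. We know of no earlier sensitivity bound for a complete, nearly minimal reassignment.

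We first give the definitions and describe the influence of one object on isotonic regression. We then treat two classes, many classes and general constraints, and close with the lower bound. All results concern the training set, and no probabilistic assumption is made about the data.

## 2 Reassignment methods and their sensitivity

Let $\mathcal X$ be the set of possible descriptions. A *lattice model* is a nonempty family $\mathcal L$ of functions $\mathcal X\to Y$ closed under pointwise minimum and maximum. The *dominance model* consists of all functions monotone with respect to $\succeq$. Lipschitz conditions, and more generally any systems of constraints $f(x)-f(x')\le c(x,x')$, give further examples.

Objects have distinct names, but may share a description. A labelling $d$ of $U$ is *consistent* if $d_i=f(x_i)$ for some $f\in\mathcal L$ and all $i\in U$. In the dominance model this is just the dominance principle. The *cost* of $d$ is $|\{i:d_i\ne y_i\}|$, and $R(U)$ is the least cost of a consistent labelling.

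A *method* maps a training set $U$ and random choices $\omega$ to a consistent labelling $d(U,\omega)$. It is *$(1+\varepsilon)$-optimal* if its expected cost is at most $(1+\varepsilon)R(U)$ for every $U$. Throughout, $0<\varepsilon\le1$. The *sensitivity* of a method is

$$\sup_{U,z}\ E\,\bigl|\{i\in U:\ d_i(U+z,\omega)\ne d_i(U,\omega)\}\bigr|,\tag{1}$$

where $U+z$ is $U$ with one more object. An arbitrary mistake in an object's description or class index amounts to one deletion and one insertion.

For two classes we also use the *label sensitivity*. It is defined in the same way for two training sets that differ in one class index, and it counts the modified object as well.

Our methods use the same $\omega$ on both training sets. Our lower bounds remain valid if the two runs may be coupled in any way.

## 3 Influence of a single object on isotonic regression

In this section and the next, $Y=\{0,1\}$. The *isotonic regression* $p$ of $y$ on a set $W$ minimizes $\sum_i(y_i-p_i)^2$ among real vectors monotone with respect to $\succeq$ [16]. An *upper set* contains every object that dominates one of its members. We use three facts from [10], namely its Theorem 3, Theorem 4 and Lemma 5.

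**(F1)** On each level set of $p$, the value of $p$ is the average of $y$. In particular, $\sum_ip_i=\sum_iy_i$.

**(F2)** For $\alpha\in(0,1)$, the set $\{i:p_i>\alpha\}$ minimizes $c(S)=\sum_{i\in S}(\alpha-y_i)$ among upper sets. It is the only minimizer if $\alpha$ is not a value of $p$.

**(F3)** Raising class indices does not lower any $p_i$.

That order preservation and conservation of the sum imply contraction in $\ell_1$ is a classical observation [3]. We also need to know at which levels the changes occur.

**Lemma 1** *Let $p$ and $p'$ be the isotonic regressions on $W$ and $W+z$, and put $q=p'_z$.*

1. *If $y_z=0$, then $p'\le p$ on $W$ and $\sum_{i\in W}(p_i-p'_i)=q$. Moreover, $p'_i\ge q$ whenever $p'_i\ne p_i$.*
2. *If $y_z=1$, then $p'\ge p$ on $W$ and $\sum_{i\in W}(p'_i-p_i)=1-q$.*
3. *An object that dominates no object of class 1 has fitted value 0.*

**Proof.** The two sums follow from (F1). Let $y_z=0$, and take $\alpha\in(0,1)$ that is not a value of $p$ or $p'$. Put $S=\{p>\alpha\}$, $S'=\{p'>\alpha\}$ and $Q=S'\cap W$. The upper set $\bar S$ of $W+z$ generated by $S$ is either $S$ or $S+z$.

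Since $S$ is optimal on $W$,
$$c(Q\cap S)=c(Q)+c(S)-c(Q\cup S)\le c(Q).$$
The object $z$ contributes $\alpha>0$ to $c$, so $c(S'\cap\bar S)\le c(S')$. Uniqueness in (F2) gives $Q\subseteq S$. Hence $p'\le p$.

If $\alpha<q$, then $z\in S'$ and
$$c(\bar S)\le c(S)+\alpha\le c(Q)+\alpha=c(S').$$
Thus $Q=S$, which rules out $p'_i<\min\{p_i,q\}$. This proves the first assertion. The second follows by reversing the order and exchanging the classes.

For the third, delete from an upper set all objects that dominate no object of class 1. The result is an upper set, and each deletion lowers $c$ by $\alpha$. So no minimizer contains such an object. ■

## 4 Binary-class problem

Put
$$s(\varepsilon)=\frac{(1+\varepsilon)^2}{4\varepsilon}\ge1.\tag{2}$$
Draw $\alpha$ uniformly from the interval of length $1/s(\varepsilon)$ centred at $\frac12$. Assign class 1 exactly to the objects with $p_i>\alpha$. These objects form the stochastic lower approximation of [10] at a random threshold.

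**Theorem 2** *For every pre-order, this method is $(1+\varepsilon)$-optimal, and both its sensitivity and its label sensitivity are at most $s(\varepsilon)$. No $(1+\varepsilon)$-optimal method has label sensitivity below $s(\varepsilon)$, even on training sets in which all descriptions are equal.*

**Proof.** Write $s=s(\varepsilon)$. By (F1) and (F2) with $\alpha=\frac12$,
$$R(U)=\sum_i\min\{p_i,1-p_i\}.$$
Consider a level set with value $\frac12-t$, where $t\ge0$; values above $\frac12$ are symmetric. It receives class 1 with probability $(\frac12-st)_+$. Its expected cost per object is therefore $\frac12-t+2t(\frac12-st)_+$. This is at most $(1+\varepsilon)(\frac12-t)$, because the quadratic
$$2st^2-(1+\varepsilon)t+\varepsilon/2$$
has discriminant zero and so is nonnegative.

If $p_i$ moves to $p'_i$, the decision for $i$ changes with probability at most $s|p_i-p'_i|$. The total movement is at most 1 after an insertion, by Lemma 1. It is exactly 1 after a change of one class index, by (F1) and (F3). This proves both upper bounds.

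For the lower bound, take $n$ identical objects, of which $r$ have class 1. Let $g(r)$ be the probability that all of them receive class 1. A method with label sensitivity $\sigma$ satisfies $|g(r+1)-g(r)|\le\sigma/n$. If $r/n=\frac12-t$ with $t>0$, then $(1+\varepsilon)$-optimality implies that both $g(r)$ and $1-g(n-r)$ are at most $\varepsilon(\frac12-t)/(2t)$. Hence
$$2t\sigma\ge g(n-r)-g(r)\ge1-\frac{\varepsilon(\frac12-t)}{t}.$$
Letting $t$ tend to $\varepsilon/(1+\varepsilon)$ gives $\sigma\ge s$. ■

The lower bound argument works for any $K$, with $g(r)$ the probability of receiving a class above the lowest. It shows that sensitivity (1) is $\Omega(1/\varepsilon)$.

## 5 Extension to the multi-class case

The usual extension solves $K-1$ binary problems, one for each class union. This controls the absolute error rather than the number of reassigned objects. Moreover, one mistaken object may take part in all $K-1$ problems. We proceed differently: we first select the objects to be trusted, and then assign classes to the others.

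The first stage works in every lattice model. Call object $i$ *attainable* if $f(x_i)=y_i$ for some $f\in\mathcal L$. Its *rule* is
$$r_i(x)=\min\{f(x):f\in\mathcal L,\ f(x_i)\ge y_i\}.\tag{3}$$
On any finite set of descriptions, $r_i$ agrees with a member of $\mathcal L$, and $r_i(x_i)=y_i$. In the dominance model it is the familiar rule "if $x\succeq x_i$, then the class is at least $y_i$".

A pair $(i,j)$ of attainable objects is a *conflict* if $r_i(x_j)>y_j$. A set of attainable objects containing no conflict is *conflict-free*. The next proof uses the splitting construction of Fulkerson [5].

**Lemma 3** *In every lattice model there is a randomized choice of a conflict-free set $A(U)\subseteq U$ such that*
$$E|U\setminus A(U)|\le\Bigl(1+\frac\varepsilon2\Bigr)R(U),\qquad E\bigl|(A(U+z)\cap U)\,\triangle\,A(U)\bigr|\le\frac9{4\varepsilon}.$$

**Proof.** Replace each attainable object $i$ by two copies, $i^+$ of class 1 and $i^-$ of class 0. Let $j^-$ dominate $i^+$ exactly when $(i,j)$ is a conflict. Apply Theorem 2 with $\varepsilon/2$, and let $A(U)$ consist of the objects neither of whose copies is reassigned. This set is conflict-free.

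Let $d$ be an optimal labelling of $U$. Give class 1 to $i^+$ if $d_i\ge y_i$, and to $j^-$ if $d_j>y_j$; give class 0 to the other copies. By (3), this binary labelling is monotone. Its cost is the number of attainable objects reassigned by $d$. Since $d$ also reassigns every unattainable object, the first bound follows.

Inserting $z$ inserts at most two copies. The second bound follows from $2s(\varepsilon/2)\le9/(4\varepsilon)$. ■

We call the members of $A(U)$ *anchors*, and the other objects *free*. It is tempting to give each free object the highest class of an anchor that it dominates. One anchor could then determine the class of arbitrarily many objects. Instead, we let anchors act with a probability roughly inversely proportional to the number of objects they would affect. A related balancing of probability against cost appears in online facility location [14].

For the rest of this section we work in the dominance model. Put $\tau=1+3/\varepsilon$ and $\gamma=1/(1+\ln K)$, and define
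$$G(p)=\min\{1,\ (\tau p)^{1-\gamma},\ e\tau p\},\qquad 0\le p\le1.\tag{4}$$
Draw independent thresholds $\alpha_K,\dots,\alpha_2$ with distribution function $G$, independently of the first stage. Start with $W=U$, and for $k=K,K-1,\dots,2$ do the following.

1. Compute on $W$ the isotonic regression $p$ of the indicator of the anchors of class $k$.
2. Assign class $k$ to the objects with $p_i>\alpha_k$, and remove them from $W$.
3. Call the anchors of class $k$ still in $W$ *missed*, and treat them as free from now on.

The objects left at the end receive class 1. Each removed set is an upper set of the current $W$, so the result is consistent.

**Theorem 4** *For every pre-order and every $K\ge2$, this method is $(1+\varepsilon)$-optimal and has sensitivity at most $42\,\varepsilon^{-2}(2+\ln K)$.*

**Proof.** The function $G$ is concave and $e\tau$-Lipschitz, and $G(p)\ge\min\{1,\tau p\}$. Its linear branch ends at $\tau p=1/(eK)$. With $G'$ denoting the right derivative, we therefore have
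$$qG'(q)\le G(q),\qquad\text{and}\qquad qG'(q)\le(1-\gamma)G(q)\ \text{ if }\ G(q)>1/K.\tag{5}$$
An anchor of class below $k$ dominates no anchor of class $k$. By Lemma 1, its fitted value at step $k$ is zero, so it is not removed.

*Cost.* Fix the first stage, and let $b$ be the initial number of free objects. At step $k$, a level set of size $m$ and value $p>0$ consists of $pm$ anchors of class $k$ and $(1-p)m$ free objects. If $\tau p\ge1$, none of these anchors is missed. Otherwise $G(p)\ge\tau p\ge p$, and the expected number missed is
$$pm(1-G(p))\le\tau^{-1}(1-p)m\,G(p).$$
The right side is $\tau^{-1}$ times the expected number of free objects removed from the level set.

Each object is removed at most once. Thus the expected total number $\mu$ of missed anchors satisfies $\mu\le(b+\mu)/\tau$, that is, $\mu\le\varepsilon b/3$. Anchors that are not missed keep their classes. By Lemma 3, the expected cost is at most
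$$(1+\varepsilon/3)(1+\varepsilon/2)R(U)\le(1+\varepsilon)R(U).$$

*Insertion of a free object.* Put $w_k=1/\gamma+k/K$. Consider the procedure started at step $k$, on any set with conflict-free anchors of classes at most $k$. We claim that inserting a free object $z$ changes at most $w_k-1$ other decisions in expectation. For $k=1$ nothing changes.

For $k>1$, let $p,p',q$ be as in Lemma 1, and put $g=G(q)$. The object $z$ is removed at step $k$ with probability $g$. Call another object *delayed* if it is removed at this step without $z$, but not with $z$. The expected number of delayed objects is
$$h=\sum_{i\in W}\bigl(G(p_i)-G(p'_i)\bigr)\le qG'(q).$$
Here we used concavity of $G$ and the fact that all changes occur at levels at least $q$.

After the step, the two remaining instances differ only by the delayed objects and possibly $z$. All of these are now free. The later thresholds are independent of $\alpha_k$, so we may insert these objects one at a time and apply the induction hypothesis. The expected number of changed decisions is at most
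$$h+(h+1-g)(w_{k-1}-1)=w_{k-1}-1+g-(g-h)w_{k-1}.\tag{6}$$
If $g>1/K$, then (5) gives $(g-h)w_{k-1}\ge\gamma g\,w_{k-1}\ge g$. If $g\le1/K$, we use $h\le g$. In both cases (6) is at most $w_k-1$, which proves the claim. Write $w=w_K=2+\ln K$.

*Insertion of an anchor.* Let $z$ be an anchor of class $j$ that keeps the anchor set conflict-free. At every step $k>j$ its fitted value is zero, so by Lemma 1 it has no effect. If $j=1$, we are done.

At step $j$, the other fitted values move by at most 1 in total. Hence at most $e\tau$ of the decisions at that step differ in expectation. The remaining instances differ only by these objects and possibly $z$, all of them free. The expected number of changed decisions is at most
$$e\tau+(e\tau+1)(w-1)\le(e\tau+1)w.$$

*Combining the bounds.* Turning an anchor into a free object is a deletion followed by an insertion. It changes at most $(e\tau+2)w$ decisions in expectation, including its own.

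Now condition on the first stage. Pass from $A(U)$ to $A(U+z)\cap U$ one object at a time, through their intersection, and then insert $z$. All intermediate anchor sets are conflict-free. By Lemma 3 and $\tau\le4/\varepsilon$, the sensitivity is at most
$$\Bigl(\frac9{4\varepsilon}+1\Bigr)(e\tau+2)\,w\le\frac{42\,w}{\varepsilon^2}.\qquad■$$

Steps without anchors can be skipped. The method therefore needs at most $\min\{K,|U|+1\}$ isotonic regressions and runs in polynomial time.

## 6 General lattice constraints

The method of Section 5 relies on the fact that a rule of class $k$ offers the same class to every object it covers. This fails for Lipschitz constraints, for example. We give two methods that work in every lattice model.

The first is a random linear perturbation, analysed by monotone comparative statics [18]. Put $\eta=\varepsilon/(3K)$ and draw $\beta$ uniformly from $[-\eta,\eta]$. Return the least consistent labelling that minimizes
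$$\sum_{i\in U}\bigl(I(d_i\ne y_i)+\beta d_i\bigr),\tag{7}$$
where $I(\cdot)$ is the indicator function. The objective is a sum over coordinates, so its minimizers form a lattice and the least one exists.

**Theorem 5** *In every lattice model, this method is $(1+\varepsilon)$-optimal and has sensitivity at most $9K/(2\varepsilon)$.*

**Proof.** For any labelling, $|\beta\sum_i(d_i-y_i)|$ is at most $\varepsilon/3$ times its cost. The output therefore has cost at most $\frac{1+\varepsilon/3}{1-\varepsilon/3}R(U)\le(1+\varepsilon)R(U)$.

Let $\Phi$ and $\Phi'$ be sums over coordinates, with least minimizers $d$ and $d'$. Suppose that $\Phi'-\Phi$ is nondecreasing. We have
$$\Phi(d\wedge d')\le\Phi(d')+\Phi(d)-\Phi(d\vee d')\le\Phi(d').$$
Hence $\Phi'(d\wedge d')\le\Phi'(d')$, and so $d'\le d$.

Both runs in (1) can be viewed as minimizing (7) plus a term $g(d_z)$ over consistent labellings of $U+z$. In one run $g=0$, and in the other $g(k)=I(k\ne y_z)+\beta k$. Define
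$$g^-(k)=I(k<y_z)-\eta k,\qquad g^+(k)=I(k>y_z)+\eta k.$$
In both runs, $g-g^-$ and $g^+-g$ are nondecreasing. Thus both outputs lie between the least minimizers $d^+(\beta)\le d^-(\beta)$ obtained with $g^+$ and $g^-$.

Let $V^\pm(\beta)$ be the corresponding minimum values. They are piecewise linear, with derivatives $\sum_{i\in U}d_i^\pm(\beta)$. Their difference $V^+-V^-$ lies between the extreme values of $g^+-g^-$, which are at most $2+2\eta K\le3$ apart. Consequently,
$$E\sum_{i\in U}\bigl(d_i^-(\beta)-d_i^+(\beta)\bigr)\le\frac3{2\eta}=\frac{9K}{2\varepsilon}.\qquad■$$

The second method has no dependence on $K$. It is given an upper bound $N\ge2$ on the number of objects. Now put $\tau=\lceil3/\varepsilon\rceil+1$ and $\gamma=1/(1+\ln N)$. Independently of everything else, give each object an integer *capacity* $C_i$ with
$$\Pr(C_i\ge m)=\varphi(m)=\min\{1,(\tau/m)^{1-\gamma}\},\qquad m=1,2,\dots\tag{8}$$

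Take the anchors $A$ from Lemma 3. Given $F\subseteq A$, attach each member of $F$ to itself. Attach every other object $j$ to the $a\in F$ with the largest $r_a(x_j)$, breaking ties by a fixed order of names. The *cell* of $a$ is the set of objects attached to it.

Call $F$ *feasible* if the cell of each $a\in F$ has size at most $C_a$. Cells can only shrink as $F$ grows. A union of feasible sets is therefore feasible, and there is a largest feasible set $F(U,A)$. The method returns
$$d_j=\max_{a\in F(U,A)}r_a(x_j).\tag{9}$$
If $F(U,A)$ is empty, it returns $d_j=\min_{f\in\mathcal L}f(x_j)$. The labelling is consistent. Since $A$ is conflict-free, it preserves the classes of all members of $F(U,A)$.

**Theorem 6** *In every lattice model and for every $K$, this method is $(1+\varepsilon)$-optimal on training sets of at most $N$ objects. On such sets its sensitivity is at most $91\,\varepsilon^{-2}(1+\ln N)$.*

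**Proof.** Condition on the first stage. We compute $F(U,A)$ by a process resembling deferred acceptance [6]. Initially $F=A$, each anchor is alone in its cell, and all other objects are *waiting*.

In one step, the first waiting object is attached to its best anchor in $F$. If that cell now exceeds its capacity, the anchor leaves $F$, and the whole cell, including the anchor, becomes waiting. If $F$ is empty, the object simply stops waiting.

The current $F$ always contains $F(U,A)$. Indeed, while this holds, the current cell of any $a\in F(U,A)$ is contained in its cell under $F(U,A)$, so it cannot overflow. The process ends after a bounded number of steps at a feasible set, which must be $F(U,A)$.

Suppose a surviving anchor $a$ has a cell of size $m$. The history reveals about $C_a$ only that $C_a\ge m$. Count the cell of a removed anchor as empty. If the next object is attached to $a$, the expected growth of the cell is 1 when $m<\tau$. When $m\ge\tau$, it is
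$$(m+1)\frac{\varphi(m+1)}{\varphi(m)}-m=m\bigl((1+1/m)^\gamma-1\bigr)\ge\frac\gamma2.\tag{10}$$
So every cell size is a submartingale, and each step lowers the number of waiting objects by at least $\gamma/2$ in expectation. By optional stopping, from a state with $v$ waiting objects the expected number of remaining steps is at most $2v/\gamma$.

*Cost.* Let $H$ be the set of anchors whose cells reach size $\tau$ at some time. All removed anchors belong to $H$. By optional stopping, the final cells of the members of $H$ have expected total size at least $\tau E|H|$. These cells contain only objects from $(U\setminus A)\cup H$. Hence
$$E|H|\le\frac{|U\setminus A|}{\tau-1}\le\frac\varepsilon3|U\setminus A|.$$
Together with Lemma 3, this proves $(1+\varepsilon)$-optimality as before.

*Insertion of a free object.* Since $F(U+z,A)\subseteq F(U,A)$, we can finish the process for $U$ and then continue it with $z$ waiting. A decision changes only if its object waits again, and each such object takes at least one step. Thus at most $2/\gamma$ decisions change in expectation.

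*Turning an anchor $a$ into a free object.* Since $F(U,A-a)\subseteq F(U,A)-a$, we can finish the process for $A$, release the cell of $a$, and continue.

Let $m_a$ be the size that this cell would have if $C_a$ were infinite. It is independent of $C_a$. The actual final size is $m_aI(C_a\ge m_a)$. To see this, note that the largest feasible set for $C_a=\infty$ remains feasible when $C_a\ge m_a$. When $C_a<m_a$, none of its subsets containing $a$ is feasible.

The expected size of the released cell is therefore at most
$$\max_{m\le N}m\varphi(m)\le\tau N^\gamma\le e\tau.$$
Hence at most $2e\tau/\gamma$ decisions change in expectation. The same bound applies to the reverse operation.

To pass from $U$ to $U+z$, insert $z$ as a free object and then alter the anchors one at a time. By Lemma 3 and $\tau\le5/\varepsilon$, the sensitivity is at most
$$\frac2\gamma+\Bigl(\frac9{4\varepsilon}+1\Bigr)\frac{2e\tau}\gamma\le\frac{91}{\varepsilon^2\gamma}.\qquad■$$

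## 7 Lower bound for lattice constraints

We now show that Theorem 5 is optimal and that Theorem 6 must depend on $N$. The output will be forced to correlate with a hidden sign vector, as in fingerprinting arguments [1]. Reversing one sign will require few modifications of the data but many changes of the output.

**Theorem 7** *Let $\varepsilon\le1/16$, let $T\ge1$ be an integer, and suppose that $K\ge2T+2$ and $N\ge4^{T^2}/\varepsilon$. There is a lattice model in which every $(1+\varepsilon)$-optimal method on training sets of at most $N$ objects has sensitivity at least $T/(2048\,\varepsilon)$.*

**Proof.** Put $m=T^2$ and $M=\lfloor m/(16\varepsilon)\rfloor\ge m/(32\varepsilon)$. Number the classes by consecutive integers starting from $-T$.

The descriptions are the vertices $a\in\{-1,1\}^m$ of the cube, together with symbols $(a,t,-)$ and $(a,t,+)$ for integers $-T<t\le T$. Let $\mathcal L$ consist of the functions satisfying
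$$f(a)\le T,\qquad f(a,t,-)\le f(a)\le f(a,t,+),\qquad |f(a)-f(a')|\le2,$$
where $a,a'$ are any adjacent vertices. This family is closed under minimum and maximum.

For $\xi\in\{-1,1\}^m$, put $v_a=\sum_ja_j\xi_j$. The training set $U_\xi$ contains, for every $a$:

- $M$ objects with description $a$ and class $T+1$;
- if $v_a>0$, then for each $t$, exactly $v_a$ objects with description $(a,t,-)$ and class $t$;
- if $v_a<0$, then for each $t$, exactly $|v_a|$ objects with description $(a,t,+)$ and class $t-1$.

Objects of the first kind are always reassigned, and they have the same names for all $\xi$.

Let $h$ be the restriction of a consistent labelling to the cube. Write $\operatorname{Av}$ for the average over $a$, and put $h_j=\operatorname{Av}a_jh(a)$. At $a$, the least number of reassigned objects of the last two kinds is $T|v_a|-v_ah(a)$. The least cost compatible with $h$ is therefore
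$$2^m\Bigl(M+T\operatorname{Av}|v_a|-\sum_j\xi_jh_j\Bigr).\tag{11}$$
Taking $h=0$ and using $\operatorname{Av}v_a^2=m$ gives $R(U_\xi)\le2^m(M+m)$.

Next take $h(a)$ to be $v_a$ truncated to $[-T,T]$. This choice is admissible, and $v_ah(a)\ge v_a^2-v_a^4/(4m)$. Since $\operatorname{Av}v_a^4\le3m^2$, it gives $\sum_j\xi_jh_j\ge m/4$. By (11), the output $h^\xi$ of any $(1+\varepsilon)$-optimal method satisfies
$$E\sum_j\xi_jh^\xi_j\ge\frac m4-\varepsilon(M+m)\ge\frac m8.$$
Averaging over $\xi$ and $j$, we find $\xi$ and $\xi'$ that differ only in coordinate $j$ and satisfy
$$Eh^\xi_j-Eh^{\xi'}_j\ge\tfrac14.$$

The number $h_j$ is an average, over the $2^{m-1}$ edges in direction $j$, of half-differences lying in $[-1,1]$. If two labellings differ at $D$ vertices, their values of $h_j$ thus differ by at most $4D/2^m$. Under any coupling, $h^\xi$ and $h^{\xi'}$ consequently differ at no fewer than $2^m/16$ vertices in expectation. These vertices carry $M2^m/16$ objects of the first kind.

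On the other hand, each $v_a$ changes by 2 between $\xi$ and $\xi'$. With consistently chosen names, $U_\xi$ is transformed into $U_{\xi'}$ by $4T2^m$ insertions and deletions. All intermediate sets have at most $2^m(M+2Tm)\le4^m/\varepsilon\le N$ objects. By the triangle inequality, the sensitivity is at least
$$\frac{M2^m/16}{4T2^m}\ge\frac{T}{2048\,\varepsilon}.\qquad■$$

For $K\ge4$ and $\varepsilon\le1/16$, take $T=\lfloor K/2\rfloor-1$. Theorems 5 and 7 then show that the best bound valid for all lattice models and all sizes is $\Theta(K/\varepsilon)$. If instead $K$ is unrestricted and $N\ge\max\{\varepsilon^{-2},4/\varepsilon\}$, the best bound lies between constant multiples of $\varepsilon^{-1}\sqrt{\log N}$ and its square.

## 8 Conclusions

A nearly minimal reassignment can be made insensitive to any single object. For two classes, randomizing the threshold of stochastic DRSA gives exactly the optimal trade-off between cost and label sensitivity. For $K$ classes, a sequence of stochastic lower approximations gives sensitivity logarithmic in $K$, for every dominance relation and every size of the training set. No such bound holds for general lattice constraints, where linear dependence on $K$ is necessary and sufficient. A bound logarithmic in the number of objects holds for all of them.

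Two gaps remain. For the dominance model with many classes, our lower bound is only $\Omega(1/\varepsilon)$, and we do not know whether the factor $\log K$ is needed. For general lattices with $K$ unrestricted, the dependence on the number of objects lies between $\sqrt{\log N}$ and $\log N$. The guarantees hold in expectation, and they do not cover a modification chosen after the random thresholds have been seen.
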